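\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\Pi}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\spn}{\operatorname{span}}

\title{Translation Invariance and a Short Proof of the Debate Advantage Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the geometric model of scalable oversight due to \citet{young2026}, the gain from letting two models debate is an explicit function of the better model's score and a private information value defined through principal angles. The original proof constructs and verifies an orthonormal basis for the sum of the models' representation subspaces. We show that this construction is unnecessary. Both sides of the underlying identity are unaffected by translating the preference vector along the first subspace or orthogonally to both. The vector may therefore be moved into the second subspace, where the identity is $1-\cos^2\theta=\sin^2\theta$. The closed form, both bounds, and their tightness then follow from one scalar equation.
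\end{abstract}

\section{Introduction}
\label{sec:intro}

Debate \citep{irving2018} and reinforcement learning from AI feedback (RLAIF; \citealp{bai2022}) are two ways to enlist models in their own supervision. \citet{young2026} compares them by assigning each model a subspace and letting debate optimize over the sum of the subspaces. The main theorem of that paper gives the resulting advantage as $\Delta=\sqrt{(K_A^*)^2+\eta^2}-K_A^*$, together with tight upper and lower bounds. Here $K_A^*$ is the better individual score and $\eta^2$ is an explicit sum over principal angles.

The substance of the theorem is that this particular sum equals the increase in squared score. Young's proof, the only one we know, obtains this from a lemma that builds an orthonormal basis of the combined subspace out of ``private directions.'' It then treats the bounds by subadditivity of the square root and rationalization, and tightness by series expansion.

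Our observation is that the identity needs checking only for preference vectors in the second model's subspace, where the principal vectors are already an orthonormal basis. This gives a proof of the whole theorem, with the original definition of $\eta$ and without the lemma or a substitute for it (Theorem~\ref{thm:main}). The same reduction identifies $\eta$ as a distance (Corollary~\ref{cor:distance}). Separately, we note that the equality case $K_A^*=0$ of the upper bound is degenerate, and we show that both bounds remain sharp among nondegenerate examples (Proposition~\ref{prop:realize}).

\section{Geometric Framework}
\label{sec:framework}

\subsection{Setup and Notation}

All definitions are those of \citet{young2026}. Models $A$ and $B$ have $k$-dimensional subspaces $V_A,V_B\subseteq\R^d$. We write $\proj_V$ for the orthogonal projection onto $V$, so that $\|\proj_V w\|^2=\ip{w}{\proj_V w}$.

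\begin{definition}[Principal Angles]
For $i=1,\dots,k$ in turn, choose unit vectors $u_i\in V_A$ and $v_i\in V_B$ maximizing $\ip{u_i}{v_i}$, subject to $u_i\perp u_j$ and $v_i\perp v_j$ for $j<i$. The maximum is $\cos\theta_i$, where $\theta_i\in[0,\pi/2]$.
\end{definition}

Thus $(u_i)$ and $(v_i)$ are orthonormal bases of $V_A$ and $V_B$, and\footnote{This standard relation is part of the definition in \citet{young2026}. For completeness: if $i<j$, every unit vector $v\in\spn\{v_i,v_j\}$ was admissible at step $i$, and the largest value of $\ip{u_i}{v}$ among them is $(\cos^2\theta_i+\ip{u_i}{v_j}^2)^{1/2}$. Maximality forces $\ip{u_i}{v_j}=0$. Exchanging the subspaces gives $\ip{u_j}{v_i}=0$.}
\begin{equation}
\label{eq:principal}
\ip{u_i}{v_j}=\delta_{ij}\cos\theta_i .
\end{equation}

\subsection{Scores and Private Information}

An output $y$ with representation $h(y)\in\R^d$ receives the score $K(y)=\ip{w}{h(y)}$, where $w$ is a unit preference vector.

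\begin{definition}[Debate Advantage]
The optimal scores under RLAIF and under debate are
\[
K_A^*=\|\proj_{V_A}w\|,\qquad K_B^*=\|\proj_{V_B}w\|,\qquad K_{AB}^*=\|\proj_{V_A+V_B}w\|,
\]
and the debate advantage is $\Delta=K_{AB}^*-\max(K_A^*,K_B^*)$.
\end{definition}

\begin{definition}[Private Information Value]
The number $\eta\ge 0$ is given by
\begin{equation}
\label{eq:eta}
\eta^2=\sum_{i:\,\theta_i>0}\left(\frac{\ip{w}{v_i}-\cos\theta_i\,\ip{w}{u_i}}{\sin\theta_i}\right)^{2}.
\end{equation}
\end{definition}

These formulas make sense for every $w\in\R^d$, whether or not it has unit length.

\subsection{Main Result}

\begin{theorem}[Debate Advantage Bound; Theorem~6 of \citealp{young2026}]
\label{thm:main}
Label the models so that $K_A^*\ge K_B^*$. Then
\[
\Delta=\sqrt{(K_A^*)^2+\eta^2}-K_A^*
\qquad\text{and}\qquad
\frac{\eta^2}{2K_A^*+\eta}\le\Delta\le\eta ,
\]
with $0/0$ read as $0$. The upper bound is an equality when $K_A^*=0$. For fixed $K_A^*>0$, the ratio of the lower bound to $\Delta$ tends to $1$ as $\eta\downarrow0$.
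\end{theorem}

\begin{proof}
\emph{Closed form.} It suffices to show, for every $w\in\R^d$ and regardless of which score is larger, that
\begin{equation}
\label{eq:key}
(K_{AB}^*)^2-(K_A^*)^2=\eta^2 .
\end{equation}
Neither side changes if we add to $w$ a vector $z$ with $z\in V_A$ or $z\perp V_A+V_B$. Indeed, the left side is the quadratic form of the symmetric map $\proj_{V_A+V_B}-\proj_{V_A}$, which sends $z$ to $0$, and the numerators in~\eqref{eq:eta} are linear forms that vanish at $z$ (by~\eqref{eq:principal} when $z\in V_A$).

Since $\R^d=V_A+V_B+(V_A+V_B)^\perp$, we may therefore assume $w\in V_B$, say $w=\sum_i b_iv_i$. Then $\ip{w}{v_i}=b_i$ and $\ip{w}{u_i}=b_i\cos\theta_i$, so~\eqref{eq:key} reads
\[
\sum_i b_i^2-\sum_i b_i^2\cos^2\theta_i=\sum_i b_i^2\sin^2\theta_i ,
\]
which holds term by term.

\emph{Bounds and tightness.} For the original $w$, we have $K_{AB}^*=K_A^*+\Delta$, so~\eqref{eq:key} gives $\Delta\ge0$ and
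\begin{equation}
\label{eq:scalar}
\eta^2=\Delta\,(2K_A^*+\Delta).
\end{equation}
Hence $\Delta\le\eta$, with equality when $K_A^*=0$. If $\eta=0$, then $\Delta$ and both bounds vanish. Otherwise, by~\eqref{eq:scalar}, the ratio of the claimed lower bound to $\Delta$ is $(2K_A^*+\Delta)/(2K_A^*+\eta)$. As $0\le\Delta\le\eta$, this ratio is at most $1$, and it tends to $1$ as $\eta\downarrow0$ with $K_A^*>0$ fixed.
\end{proof}

\begin{remark}[Scaling regimes]
The quadratic and linear regimes come with explicit errors. If $K_A^*>0$, then~\eqref{eq:scalar} gives $\Delta\le\eta^2/(2K_A^*)$, and so
\[
0\le\frac{\eta^2}{2K_A^*}-\Delta=\frac{\Delta^2}{2K_A^*}\le\frac{\eta^4}{8(K_A^*)^3}.
\]
Also $K_{AB}^*\ge\eta$ by~\eqref{eq:key}, so $0\le\eta-\Delta\le K_A^*$.
\end{remark}

\subsection{A Corollary}

\begin{corollary}[Private Information as a Distance]
\label{cor:distance}
Write $\proj_{V_A+V_B}w=a+b$ in any way with $a\in V_A$ and $b\in V_B$. Then $\eta$ is the distance from $b$ to $V_A$. In particular, $V_A=V_B$ implies $\eta=\Delta=0$, which is Young's same-corpus equivalence.
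\end{corollary}

\begin{proof}
The translations in the proof of Theorem~\ref{thm:main} take $w$ to $b$ without changing $\eta$. At $b$, the left side of~\eqref{eq:key} is $\|b\|^2-\|\proj_{V_A}b\|^2=\|b-\proj_{V_A}b\|^2$.
\end{proof}

\section{Nondegenerate Sharpness}
\label{sec:sharp}

Under the convention $K_A^*\ge K_B^*$, the condition $K_A^*=0$ forces $w\perp V_A+V_B$. The equality case of the upper bound then says only that $0=0$. The next construction, which is not needed for Theorem~\ref{thm:main}, shows that sharpness does not depend on this case.

\begin{proposition}[Realizable Scores]
\label{prop:realize}
Let $k\ge1$, and let $s,t>0$ satisfy $s^2+t^2\le1$. There are $k$-dimensional subspaces $V_A,V_B\subseteq\R^{k+2}$ and a unit vector $w$ with $K_A^*=s$, $K_B^*=0$ and $\eta=t$. Consequently, neither bound in Theorem~\ref{thm:main} can be improved by a constant factor.
\end{proposition}

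\begin{proof}[Proof (Construction)]
Let $E=\spn\{e_j:4\le j\le k+2\}$, and set
\[
V_A=\R e_1+E,\qquad V_B=\R(te_1-se_2)+E,\qquad w=se_1+te_2+\sqrt{1-s^2-t^2}\,e_3 .
\]
Then $K_A^*=s$ and $K_B^*=0$. Since $V_A+V_B=\spn\{e_1,e_2\}+E$, we have $(K_{AB}^*)^2=s^2+t^2$, and~\eqref{eq:key} gives $\eta=t$. Fixing $s<1$ and letting $t\downarrow0$ realizes the limit in which the lower bound is tight. Fixing $t<1$ and letting $s\downarrow0$ gives $1\ge\Delta/\eta\ge t/(2s+t)\to1$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\citet[Lemma~4]{young2026} establishes four facts about the vectors $(v_i-\cos\theta_i\,u_i)/\sin\theta_i$: they have unit length, are mutually orthogonal, are orthogonal to $V_A$, and span $V_A+V_B$ together with the $u_i$. Only the third has a counterpart in our proof, as the observation that the numerators in~\eqref{eq:eta} vanish on $V_A$. The expansion of $\proj_{V_A+V_B}w$ in a basis also disappears, because after the reduction that projection is $w$ itself. Equation~\eqref{eq:scalar} is Young's rationalized formula with the denominator cleared. In this form it yields both bounds and their tightness at once, with no square-root inequality or series expansion.

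The ingredients are classical. Principal angles go back to \citet{jordan1875}; see \citet{bjorck1973} for their relation to singular values. The orthogonal system in Young's lemma also appears in, for example, \citet[Section~2.2]{lerman2010}. In regression terms, the left side of~\eqref{eq:key} is the extra sum of squares explained by a second block of regressors. Its invariance under adding a combination of the first block to the response is familiar from the theory of linear hypotheses \citep[Chapter~7]{lehmann2005}. Our contribution is only to apply that invariance to both sides of~\eqref{eq:key}, so that the basis lemma can be dropped.

Regression suggests two other routes to the theorem. Residualizing $V_B$ against $V_A$, as in \citet{frisch1933} and \citet{lovell1963}, expresses the left side of~\eqref{eq:key} as the squared length of the projection of $w$ onto $(I-\proj_{V_A})V_B$. That length must still be matched with~\eqref{eq:eta}, which is the task Young's lemma performs. Alternatively, one can solve the normal equations and substitute into the fitted sum of squares, as is done for one added regressor in \citet{esri}. This carries two sets of coefficients and their cross terms. Translating $w$ into $V_B$ removes one set, and all cross terms, before any calculation begins.

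\section*{Limitations}

Theorem~\ref{thm:main} is Young's result, and its original proof was already elementary. We have shortened the argument and kept the model. In particular, linear scoring and the identification of the value of debate with $\|\proj_{V_A+V_B}w\|$ are modeling assumptions, and nothing here shows that trained debaters attain that value. We do not address the game-theoretic, multi-agent, or dynamic claims of \citet{young2026}.

\end{document}
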